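# Symmetry breaking and echo chambers in a forecasting game

Claude

*Autonomous unpublished manuscript*

**Abstract.** When imitation is more accurate than research, few people do research, and a crowd may settle on an answer largely by chance. We determine how much research survives in the binary forecasting game of Curty and Marsili. Each of $N$ agents either acquires a signal or repeatedly adopts the majority forecast of $K$ peers, who are drawn at random once, after strategies are chosen. For every fixed odd $K\ge3$ we prove that, with probability tending to one, a crowd with at most $N^{4/5}$ informed agents reaches near consensus in logarithmic time, even from an unbiased start. The choice of consensus obeys a Gaussian law, whose variance is strictly larger than earlier approximations predict. With identical agents, every Nash equilibrium has on average $(\lambda^*+o(1))\sqrt N$ informed agents, for a constant $\lambda^*$ that we identify. When abilities lie at the quantiles of a power law with exponent $\beta$, the predicted order $\sqrt{N\log N}$ for the number of experts is correct if and only if $\beta\ge2/(K+1)^2$. Below this threshold, small closed groups of imitators set the equilibrium, and the number of experts is of order $N^{1-\beta(K+1)^2/4}$.

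---

A forecast that many people share need not rest on much evidence. Analysts read each other's reports, and customers follow other customers. The better this works, the weaker the incentive to find things out for oneself. In sequential models the result is an information cascade [1]. In evolutionary models it is Rogers' paradox: imitation spreads until it brings no advantage [2].

Curty and Marsili [3] connected this problem with phase coexistence. In their game, informed agents act as a weak field on a zero temperature spin system with asymmetric couplings. A mean field analysis led them to predict that selfish behavior leaves about $\sqrt N$ informed agents, or about $\sqrt{N\log N}$ if abilities are heterogeneous. Ref. [4] added dynamical noise through a Langevin approximation, and Refs. [5,6] study variants of the game.

These predictions concern the escape from an unstable state on a *fixed* sparse network. The usual justification of mean field theory for such networks is that the past of an agent is a tree [7]. It fails here: for $K=3$, that tree would have about $N^2$ branches by the time a bias $N^{-1/2}$ has become macroscopic. The closest rigorous results treat other settings. Ref. [8] proves a Gaussian law for the winning opinion when peers are redrawn in every round, so that the magnetization is a Markov chain. Ref. [9] proves consensus from an unbiased start for synchronous updates on undirected random graphs of mean degree at least $N^\epsilon$. Refs. [10,11] treat sparse graphs in the presence of a macroscopic bias.

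In this letter we solve the escape problem on the fixed network and deduce the asymptotics of all Nash equilibria. The main step is to show that a local perturbation spreads no faster than the mean field instability grows, even after the tree picture has broken down. The solution confirms the $\sqrt N$ law and corrects its constant. It also reveals a transition in the heterogeneous game that mean field theory misses.

Consider $N$ agents who forecast a binary event, whose true value we take to be $+1$. Fix $K=2r-1\ge3$. An informed agent $i\in I$ keeps its signal as its forecast $f_i\in\{\pm1\}$. A herder $i\in H$ has a uniformly random initial forecast, a uniformly random group $G_i$ of $K$ other agents, and a Poisson clock of rate one. We call these three objects the *data* of $i$; they are all independent. When the clock of $i$ rings,

$$f_i\to\operatorname{sign}\sum_{j\in G_i}f_j. \tag{1}$$

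This is the process of Ref. [3] in continuous time. It reaches a fixed point almost surely, since one is accessible from every state: make upward flips until none is possible, then downward flips until none is possible (cf. [12]).

We first fix the strategies and the signals. Let $J\subset I$ be the set of informed agents who are wrong, and put

$$m=|I|,\qquad \eta=1-\frac mN,\qquad S=\sum_{i\in I}f_i,\qquad b=\frac S{\sqrt N}.$$

Let $\Sigma_K(y)=P\{\mathrm{Bin}(K,y)\ge r\}$ and $g(z)=2\Sigma_K(\frac{1+z}2)-1$. Then

$$g'(z)=a(1-z^2)^{r-1},\qquad a=\frac{K!!}{(K-1)!!},\qquad \gamma:=a-1\ge\frac12. \tag{2}$$

Thus $g$ is odd, strictly concave on $[0,1]$, and satisfies $g(z)>z$ on $(0,1)$.

To define the constant in our results, run the dynamics of the herders on the infinite rooted tree in which each vertex observes its $K$ children. Let $Q(s,t)=\mathbb E f_o(s)f_o(t)$ be the autocorrelation of the root, and set

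$$\sigma^2=\gamma^2\int_0^\infty\!\!\int_0^\infty e^{-\gamma(s+t)}Q(s,t)\,ds\,dt. \tag{3}$$

Conditioning on the last rings before $s$ and $t$ gives, for $s\le t$,

$$Q(s,t)=e^{-(t-s)}+\int_0^s\!ds'\!\int_s^t\!dt'\,e^{-(s-s')-(t-t')}\,\Gamma(Q(s',t')). \tag{4}$$

Here $\Gamma(x)$ is the correlation between the two majorities of $K$ independent pairs of unbiased signs, each pair having correlation $x$. For example, $\Gamma(x)=(3x+x^3)/4$ for $K=3$. Equations of this type appear in Ref. [13]. By Gronwall's inequality, Eq. (4) determines $Q$.

Harris' inequality, applied given the clocks, shows that $Q\ge0$. The Fourier expansion of majority shows that $\Gamma$ is a nonzero polynomial with nonnegative coefficients. Hence $Q(s,t)>e^{-(t-s)}$ for $0<s<t$. Also $Q\le1$ is continuous, with $Q(0,t)=e^{-t}$. Integration gives

$$\gamma/a<\sigma^2<1. \tag{5}$$

We call a quantity *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Limits are taken along arbitrary sequences satisfying the stated hypotheses, so the estimates are uniform. Constants $c,C>0$ do not depend on $N$. We write $L=\lceil\log^2N\rceil$, and $\Phi$ for the standard normal distribution function.

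Let $\omega$ denote the groups and the clocks, and let $P_\omega$ be the probability given $\omega$. Fix $\kappa\in(0,1/2)$. Let $R_\pm$ be the event that at least $(1-\kappa)N$ agents forecast $\pm1$ at every time $t\ge2\log N$.

**Theorem 1.** *Suppose $m\le N^{4/5}$. The following hold uniformly for $\omega$ outside a set of negligible probability, and hence also with $P$ in place of $P_\omega$.*

*(a) $P_\omega(R_\pm)=\Phi(\pm b/\sigma)+o(1)$.*

*(b) If $b\to\infty$ and $b=O(\sqrt{\log N})$, then both $P_\omega(R_-)$ and $1-P_\omega(R_+)$ equal $\exp[-(1+o(1))b^2/(2\sigma^2)]$.*

*(c) If $b/\sqrt{\log N}\to\infty$, then $1-P_\omega(R_+)$ is negligible.*

*When $b\ge L^4$, part (c) needs only $m=o(N)$.*

For $m=0$, this says that majority dynamics breaks the symmetry on a typical random directed graph of out-degree $K$. For comparison, Eqs. (5) and (7) of Ref. [3] amount to (a) with variance $(\gamma/a)^2$. Linearizing the Langevin equation of Ref. [4] gives variance $\gamma/a$. By our Eq. (5), both are too small. An agent who consults the same peers again tends to hear the same opinions, and this memory is the second term of Eq. (4).

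We begin the proof by measuring the influence of a set $B\subset H$. Let $f^{B\pm}$ be the process in which the agents of $B$ are pinned to $\pm1$ at all times, all other data being unchanged. These two processes do not depend on the data of $B$. Since Eq. (1) is monotone,

$$f^{B'-}\le f^{B-}\le f\le f^{B+}\le f^{B'+}\qquad(B\subset B'). \tag{6}$$

Let $d_B(t)$ be the number of agents at which $f^{B+}(t)$ and $f^{B-}(t)$ differ.

Given a trajectory $y$ of the whole population, let $\Psi_i(y,t)$ be the forecast that herder $i$ would hold at time $t$ if it read its peers' forecasts from $y$. Thus $f_i(t)=\Psi_i(f,t)$, and the same identity holds for unpinned herders in a pinned process. Averaging over the data of $i$, with $y$ held fixed, gives

$$\psi_i(y,t)=z_0e^{-t}+\int_0^te^{-(t-s)}g\Big(\frac1N\sum_jy_j(s)\Big)ds+O(1/N). \tag{7}$$

The error comes from sampling without replacement. Here $z_0=0$ is the mean initial forecast. Up to Eq. (12) we also allow $z_0=1$, which means that all herders start from $+1$. Put $u_i=\Psi_i-\psi_i$.

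For $i\in B$, let $\chi_i^B(t)$ be the indicator that $\Psi_i(f^{B+},t)\ne\Psi_i(f^{B-},t)$. Given the data outside $B$, these indicators are independent. Since $g'\le a$, their conditional means are at most

$$\pi_B(t)=\frac1N\int_0^te^{-(t-s)}\big(a\,d_B(s)+C\big)\,ds. \tag{8}$$

By monotonicity, any two trajectories $y,y'$ between $f^{B-}$ and $f^{B+}$ satisfy

$$|u_i(y,t)-u_i(y',t)|\le2\chi_i^B(t)+2\pi_B(t)\qquad(i\in B). \tag{9}$$

**Lemma 1.** *For all $B\subset H$, $t\ge0$ and integers $n\ge1$, the $L^n$ norms of $d_B(t)$ and $N\pi_B(t)$ are at most $C(|B|+n(1+t))e^{\gamma t}$, where $C$ depends only on $K$.*

*Proof.* Let $\delta_k(t)=\max_{|B|\le k}\|d_B(t)\|_n$. Fix $B$ with $|B|\le k$, and put $Y=d_B(t)-|B|$.

Suppose that the two processes differ at time $t$ at all members of an $n$-element set $V\subset H\setminus B$. By Eq. (6), $\chi_i^{B\cup V}(t)=1$ for all $i\in V$. Conditional independence therefore gives

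$$\mathbb E(Y-n)_+^n\le\mathbb E\,Y(Y-1)\cdots(Y-n+1)\le\max_V\mathbb E\,[N\pi_{B\cup V}(t)]^n.$$

By Minkowski's inequality,

$$\delta_k(t)\le k+n+C+a\int_0^te^{-(t-s)}\delta_{k+n}(s)\,ds.$$

Iterate this inequality. The remainder tends to zero because every $\delta_k$ is at most $N$. We obtain $\delta_k(t)\le\sum_{j\ge0}(k+(j+1)n+C)c_j$, where $c_0=1$ and

$$c_j=\int_0^t\frac{a^js^{j-1}e^{-s}}{(j-1)!}\,ds\qquad(j\ge1).$$

Now $\sum_{j\ge1}c_j\le(a/\gamma)e^{\gamma t}$ and $\sum_j jc_j\le(a/\gamma)(1+at)e^{\gamma t}$. This proves the bound for $d_B$. The bound for $N\pi_B$ follows from Eq. (8). ∎

Let $M(t)=\sum_if_i(t)$, and define the noise $\Xi$ by

$$M(t)=S+\eta N\Big[z_0e^{-t}+\int_0^te^{-(t-s)}g(M(s)/N)\,ds\Big]+\Xi(t). \tag{10}$$

By Eq. (7), $\Xi(t)=\sum_{i\in H}u_i(f,t)+O(1)$. We next show that the noise grows at no more than half the rate of the instability. The dyadic decomposition in the proof is borrowed from the theory of stable learning algorithms [14].

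We use Bernstein's inequality in the following form. A sum of independent centered variables bounded by $2$, with total variance at most $V$, has absolute value at most $CL(1+\sqrt V)$ except with probability $2e^{-L}$.

**Lemma 2.** *For arbitrary $m$ and $S$, w.o.p.*

$$|\Xi(t)|\le L^3\sqrt N\,e^{\gamma t/2}\quad\text{for all }t\le2\log N. \tag{11}$$

*Proof.* Fix $t$ and put $D=e^{\gamma t}$. We may assume $D\le N$, since $\Xi=O(N)$. Halve $H$ repeatedly, as evenly as possible, and stop at the generation $n$ with $\sqrt{ND}\le2^n<2\sqrt{ND}$. Generation $\ell$ has at most $2^\ell$ nonempty blocks, each of size at most $3N2^{-\ell}$. Lemma 1 for the $L$th moment and Markov's inequality show that w.o.p. every block of generation $\ell$ has $\pi_B\le3L^2D2^{-\ell}$.

Let $B_\ell$ be the block of generation $\ell$ that contains $i$. Omitting $t$, write

$$u_i(f)=u_i(f^{H-})+\sum_{\ell=1}^n\big[u_i(f^{B_\ell-})-u_i(f^{B_{\ell-1}-})\big]+\big[u_i(f)-u_i(f^{B_n-})\big].$$

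The trajectory $f^{H-}$ is deterministic, so the first terms sum over $i$ to $O(L\sqrt N)$ w.o.p.

Next take a block $B$ of generation $\ell$ with parent $B'$, and condition on the data outside $B$. The variables $u_i(f^{B-})-u_i(f^{B'-})$, $i\in B$, are independent and centered, with variances at most $4\pi_{B'}$. W.o.p. their sum has absolute value at most

$$CL\big(1+\sqrt{|B|\pi_{B'}}\big)\le CL^22^{-\ell}\sqrt{ND}.$$

Each of the $O(\log N)$ generations thus contributes $O(L^2\sqrt{ND})$.

Finally, a block of generation $n$ has $|B|\pi_B\le9L^2$. By Eq. (9) and Bernstein's inequality, its last terms sum to $O(L^2)$ w.o.p. There are at most $2\sqrt{ND}$ such blocks.

Altogether $|\Xi(t)|\le CL^{5/2}\sqrt{ND}$ w.o.p. Apply this on a grid of times with mesh $1/N$. W.o.p. no grid interval contains more than $L$ rings, so $\Xi$ varies by $O(L)$ within each interval. ∎

Put $h=S/N$ and $z(t)=(M(t)-\Xi(t))/N\in[-1,1]$. Eq. (10) becomes

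$$\dot z=h+\eta g(z)-z+\xi(t),\qquad z(0)=h+\eta z_0,\qquad|\xi|\le a|\Xi|/N. \tag{12}$$

Since the instability outgrows the noise, the outcome is decided early. Let

$$T=\sqrt{\log N},\qquad X=\frac{\gamma e^{-\gamma T}}{a\sqrt N}\,M(T).$$

Note that $e^{\gamma T}$ is $N^{o(1)}$ but exceeds every fixed power of $L$.

**Lemma 3.** *Suppose $m\le N^{4/5}$ and $|b|\le L^4$. Outside a set of $\omega$ of negligible probability, uniformly for $|\lambda|\le L^5$,*

$$\log\mathbb E_\omega e^{\lambda X}=\lambda b+\tfrac12\lambda^2\sigma^2+o(1+\lambda^2).$$

*Proof. Step 1: mean and variance.* Eqs. (11) and (12), with $|g(z)|\le a|z|$, give $|M(t)|\le N^{1/2+o(1)}$ on $[0,T]$ w.o.p. There $\eta Ng(M/N)=aM+O(N^{3/10+o(1)})$. Solving the resulting linear form of Eq. (10), we find

$$M(T)=S+\Xi(T)+a\int_0^Te^{\gamma(T-t)}(S+\Xi(t))\,dt+O(N^{1/3}).$$

All terms are polynomially bounded, so negligible events do not affect moments. Using Eq. (11) for $\Xi(T)$, we get

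$$X=b+\frac\gamma{\sqrt N}\int_0^Te^{-\gamma t}\,\Xi(t)\,dt+o(1), \tag{13}$$

where the error tends to zero in mean square.

Let $w_i(t)=u_i(f^{\{i\}-},t)$. This variable has mean zero given all data except those of $i$. For distinct herders $i,j$, put $B=\{i,j\}$ and $w_i'(t)=u_i(f^{B-},t)$, and define $w_j'$ likewise. Then $w_i'$ is centered in the data of $i$ and does not depend on those of $j$. Consequently

$$\mathbb E\,w_i(s)w_j(t)=\mathbb E\,[w_i(s)-w_i'(s)][w_j(t)-w_j'(t)].$$

By Eq. (9), both $|w_i-w_i'|$ and $|w_i-u_i(f)|$ are at most $k_i=2\chi_i^B+2\pi_B$. For $s,t\le T$, conditional independence and Lemma 1 give

$$\mathbb E\,k_i(s)k_j(t)\le16\,\mathbb E\,\pi_B(s)\pi_B(t)\le N^{-2+o(1)},\qquad\mathbb E\,k_i(t)^2\le N^{-1+o(1)}.$$

It follows that $\|\Xi(t)-\sum_iw_i(t)\|_2$ and $\sum_{i\ne j}|\mathbb E\,w_i(s)w_j(t)|$ are at most $N^{o(1)}$.

For fixed $t$, we have $w_i(t)-f_i(t)\to0$ in probability, because $\psi_i(f,t)\to0$. Tracing the updates of $i$ backwards from fixed times $s,t$ involves a number of agents that is bounded in probability. With probability tending to one, they form a tree that avoids $I$. Hence $\mathbb E\,w_i(s)w_i(t)\to Q(s,t)$. Dominated convergence in Eq. (13) now yields

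$$\mathbb EX=b+o(1),\qquad\operatorname{Var}X=\sigma^2+o(1). \tag{14}$$

*Step 2: localization.* Put $\rho=\lceil\log N/\sqrt{\log\log N}\rceil$. Let $A_i$ be the set of agents within directed distance $\rho$ from $i$, where informed agents observe nobody. Let $A_j^*=\{i:j\in A_i\}$. Define $\tilde f_i$ as the value of $f_i(T)$ when only agents at distance less than $\rho$ from $i$ are allowed to update.

If $\tilde f_i\ne f_i(T)$, trace the discrepancy backwards and erase loops. This produces a directed path of $\rho$ distinct agents that ring at decreasing times in $[0,T]$. The expected number of such paths is at most $N(KT)^\rho/\rho!$, which is negligible.

Always $|A_i|\le K^{\rho+1}$. To bound $A_j^*$, explore it layer by layer. While fewer than $N/2$ agents have been found, a layer of size $k$ is followed by one dominated by $\mathrm{Bin}(N,\min\{1,3Kk/N\})$. This is at most $C(k+L)$ w.o.p. So w.o.p. all sets $A_i$ and $A_j^*$ have size at most $\Delta=LC^\rho=N^{o(1)}$.

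Call $\omega$ *regular* if these size bounds hold and no path as above exists. For regular $\omega$ we have $M(T)=F:=\sum_i\tilde f_i$.

*Step 3: conditional moments.* Let $\mu=\mathbb E_\omega F$ and $v=\operatorname{Var}_\omega F$. We use the following consequence of Theorem 2 of Ref. [15]. Let $Y$ be a function of independent variables, let $Y^{(j)}$ be its value after the $j$th is resampled, and let $\mathbb E'$ average over the resampling. Then, for $n\ge2$,

$$\|Y-\mathbb EY\|_n^2\le Cn\Big\|\sum_j\mathbb E'(Y-Y^{(j)})^2\Big\|_{n/2}. \tag{15}$$

Start from a regular $\omega$ and resample the group and clock of $j$. Only the functions $\tilde f_i$ with $i\in A_j^*$ change, and all new sets $A_k^*$ have size at most $2\Delta$. Each $\tilde f_i$ is correlated with at most $2\Delta^2$ of these functions, before or after resampling. Thus $v$ changes by at most $C\Delta^3$, and $\mu$ by at most $2\Delta$.

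By sign symmetry, $\mathbb E_\omega\tilde f_i=0$ unless $A_i$ meets $I$. So $\mu$ can change only in two cases. In the first, $j$ lies in some $A_i$ that meets $I$, which holds for at most $m\Delta^2$ values of $j$. In the second, the new group of $j$ meets $\bigcup_{k\in I}A_k^*$, which has probability at most $Cm\Delta/N$.

For regular $\omega$, the sum in Eq. (15) is therefore at most $CN\Delta^6$ for $Y=v$, and at most $Cm\Delta^4$ for $Y=\mu$. Taking $n$ fixed but arbitrarily large, we find that w.o.p.

$$|v-\mathbb Ev|\le N^{3/4},\qquad|\mu-\mathbb E\mu|\le N^{9/20}.$$

Also $\mathbb Ev=\operatorname{Var}F-\operatorname{Var}\mu$ and $\operatorname{Var}\mu=o(N)$. Hence Eq. (14) holds w.o.p. for the mean and variance given $\omega$.

*Step 4: higher cumulants.* Given a regular $\omega$, join two agents when their sets $A_i$ intersect. This is a dependency graph for the $\tilde f_i$, meaning that disjoint families with no edge between them are independent. Its degrees are less than $\Delta^2$.

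For $N$ variables bounded by one, with a dependency graph of degrees less than $D$, the $k$th cumulant of the sum is at most $2^{k-1}k^{k-2}ND^{k-1}$ in absolute value [16, Chapter 9]. The terms of order $k\ge3$ in $\log\mathbb E_\omega e^{\lambda X}$ thus sum in absolute value to at most

$$N\sum_{k\ge3}\big(2e\Delta^2|\lambda|/\sqrt N\big)^k=o(1).$$

Together with Step 3, this proves the lemma. ∎

We must also show that a consensus lasts. For $A\subset H$, let $\operatorname{cl}A$ be the smallest set that contains $A\cup J$ and every herder who observes at least $r$ of its members. If all wrong agents lie in $\operatorname{cl}A$ at some time, they do so forever.

It will be convenient to let each herder draw its $K$ peers independently and uniformly from all $N$ agents, counting them with multiplicity. With probability at least $c$, nobody draws itself or draws the same peer twice. Conditioning on this event gives our network. Upper bounds on probabilities may therefore be proved for independent draws, at the cost of a constant factor.

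**Lemma 4.** *For every $y\in(0,1)$ and $\epsilon>0$ there is $\delta>0$ with the following property. If $|J|/N+\eta\Sigma_K(y)\le y-\epsilon$, then w.o.p. $|\operatorname{cl}A|\le yN$ for all $A\subset H$ with $|A|\le\delta N$.*

*Proof.* We use independent draws and the standard exploration of bootstrap percolation [17]. Fix $A$. Examine the agents one at a time, revealing which draws point to the agent examined. After $k$ steps, let $D_k$ consist of $A\cup J$ and the herders with at least $r$ revealed draws. Examine next an unexamined member of $D_k$ if there is one, and any unexamined agent otherwise.

At each step, every unrevealed draw is uniform over the unexamined agents, independently of the others. The steps at which the draws are revealed are therefore independent and uniform on $\{1,\dots,N\}$. So $|D_k|$ is stochastically at most $|A|+|J|+\mathrm{Bin}(\eta N,\Sigma_K(k/N))$.

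If $|\operatorname{cl}A|>k$, the exploration has not exhausted the closure by step $k$, and so $|D_k|>k$. Take $k=\lfloor yN\rfloor$ and $\delta\le\epsilon/4$. By Hoeffding's inequality this event has probability at most $e^{-\epsilon^2N/2}$ for large $N$. For small $\delta$, there are at most $e^{\epsilon^2N/4}$ choices of $A$. ∎

*Proof of Theorem 1.* Since $m=o(N)$ and $\Sigma_K(\kappa)<\kappa$, Lemma 4 applies with $y=\kappa$ and gives some $\delta$. Assume its conclusion and Eq. (11). We claim that $R_+$ occurs in each of two cases:

(i) $b\ge L^4$;

(ii) $|b|\le L^4$ and $X\ge1/L$.

Consider the barrier $\ell(t)=L^4e^{3\gamma t/4}/(2\sqrt N)$. By Eq. (11), $|\Xi(t)|/N$ and $|\xi(t)|$ are $O(\ell(t)/L)$. In case (i), $z(0)>\ell(0)$ and $h>0$. In case (ii),

$$z(T)\ge\big(e^{\gamma T}/L-L^3e^{\gamma T/2}\big)/\sqrt N>\ell(T),$$

and $|h|=o(\ell(t))$ for $t\ge T$.

Choose a constant $z_1>0$ such that $\eta g(z)-z\ge7\gamma z/8$ on $[0,z_1]$ for large $N$. At a first contact $z=\ell\le z_1$, Eq. (12) would give $\dot z\ge(7\gamma/8-o(1))\ell>\dot\ell$ from the left, which is impossible. Hence $z(t_1)\ge z_1$ at the time $t_1\le\frac43\log N$ defined by $\ell(t_1)=z_1$.

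On any bounded interval after $t_1$, we have $\dot z=g(z)-z+o(1)$ and $M/N=z+o(1)$. So at some time $t_1+O(1)$ at most $\delta N$ agents are wrong. Lemma 4 now gives $R_+$, as claimed. The same argument with signs reversed applies to $R_-$.

By Markov's inequality, a negligible event has negligible $P_\omega$-probability outside a negligible set of $\omega$. This settles the case $|b|\ge L^4$. For $|b|\le L^4$, it shows that up to negligible errors

$$P_\omega(X\le-1/L)\le P_\omega(R_-)\le1-P_\omega(R_+)\le P_\omega(X<1/L).$$

If $b$ is bounded, Lemma 3 shows that $X-b$ is asymptotically centered normal with variance $\sigma^2$, which gives (a).

If $b\to\infty$, Chernoff's bound with $\lambda=-b/\sigma^2$ bounds the right side by $\exp[-(1-o(1))b^2/(2\sigma^2)]$. The Gärtner–Ellis theorem, applied to $X/b$ with speed $b^2$, gives the matching lower bound on the left side. Parts (b) and (c) follow. So does (a) for $b\to\pm\infty$, and then for general $b$ by passing to subsequences. ∎

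To cover every strategy profile, we also need the case where a positive fraction of the agents is informed.

**Lemma 5.** *Suppose $m<N$, $m/N\to\theta\in(0,1]$ and $S/m\to\zeta\in(0,1)$. Then a herder $i$ satisfies*

$$\liminf P\{f_i(\infty)=1\}\ge\frac{1+g(\zeta)}2>\frac{1+\zeta}2.$$

*Proof.* If $\theta=1$, then $G_i\subset I$ with probability tending to one, and the claim follows.

Let $\theta<1$. The function $U(z)=\theta\zeta+(1-\theta)g(z)-z$ is concave on $[0,1]$, positive at $0$ and at $\zeta$, and negative at $1$. It therefore has a unique zero $z_+$ there, and $z_+>\zeta$.

Take $y\in(\frac{1-z_+}2,\frac12)$. Then $|J|/N+\eta\Sigma_K(y)-y\to-U(1-2y)/2<0$, so Lemma 4 applies and gives some $\delta$.

Let $\hat f\ge f$ be the process with all herders started from $+1$. By Eqs. (11) and (12), at fixed times both magnetizations converge to solutions of $\dot z=U(z)$ with positive initial values. Both solutions tend to $z_+$. So for a large fixed $t$, with probability tending to one, the set $A$ where $f(t)$ and $\hat f(t)$ differ has size at most $\delta N$.

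The wrong agents of $\hat f$ always lie in $\operatorname{cl}\emptyset$. Those of $f(t)$ therefore lie in $\operatorname{cl}A$, and at most $yN$ agents end up wrong. Let $y$ decrease to $(1-z_+)/2$ and subtract $|J|$. Since herders are exchangeable, their limiting error probability is at most $(1-g(z_+))/2\le(1-g(\zeta))/2$. ∎

We now turn to the game. As in Ref. [3], agents choose between $I$ and $H$ before the signals and groups are drawn. The payoff is the probability of a correct final forecast. Signals are independent, and that of agent $i$ is correct with probability $p_i$. In a mixed profile, agent $i$ chooses $I$ with probability $\alpha_i$, independently of the others. Put $\bar m=\sum_i\alpha_i$. Equilibria exist because the game is finite.

**Theorem 2.** *Let $p_i=p\in(1/2,1)$ for all $i$. Along every sequence of Nash equilibria, pure or mixed,*

$$\frac{\bar m}{\sqrt N}\to\lambda^*=\frac{\sigma\,\Phi^{-1}(p)}{2p-1},\qquad P(R_+)\to p,\qquad P(R_-)\to1-p.$$

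*Proof.* Pass to a subsequence with $\bar m/\sqrt N\to\lambda\in[0,\infty]$ and $\bar m/N\to\theta$. Let $q_i$ be the payoff of $i$ from herding. Forcing $i$ to herd changes $m$ and $S$ by at most one, so the following limits are uniform in $i$.

If $\theta=0$, then $b\to(2p-1)\lambda$ in probability. Theorem 1, with $\kappa$ arbitrarily small, and the exchangeability of herders give $q_i\to\Phi((2p-1)\lambda/\sigma)$. When $m>N^{4/5}$ we use the last sentence of that theorem. If $\theta>0$, Lemma 5 gives $\liminf q_i>p$.

Thus $\lambda<\lambda^*$ would make everyone strictly prefer $I$, forcing $\bar m=N$. Likewise $\lambda>\lambda^*$ would force $\bar m=0$. Both are contradictions, so $\lambda=\lambda^*$. Theorem 1(a) gives the other two limits. ∎

So the crowd is asymptotically wrong as often as a single signal, although its informed members jointly know the answer with overwhelming probability. By Eq. (5), their number exceeds the value implied by Ref. [3] by a factor larger than $\sqrt{a/\gamma}$, which is $\sqrt3$ for $K=3$.

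What changes when some agents are almost infallible? Ref. [3] considers abilities with density $\beta2^\beta(1-p)^{\beta-1}$ on $[1/2,1]$, and predicts a fraction of experts of order $\sqrt{\log N/N}$. We fix $\beta>0$ and place the abilities at the quantiles of this density:

$$\varepsilon_k:=1-p_k=\tfrac12(k/N)^{1/\beta},\qquad k=1,\dots,N. \tag{16}$$

Let $e_k$ be the probability that agent $k$ ends up wrong if it herds. Put $\beta_c=1/(2r^2)=2/(K+1)^2$. We write $\asymp$ for equality up to constant factors.

**Theorem 3.** *For the abilities (16), every sequence of Nash equilibria, pure or mixed, satisfies the following, uniformly in $k$.*

*(a) If $\beta\ge\beta_c$, then*

$$\bar m=(1+o(1))\,\sigma\sqrt{N\log N/\beta},$$

*and both $e_k$ and $P(R_-)$ equal $N^{-1/(2\beta)+o(1)}$.*

*(b) If $\beta<\beta_c$, then $\bar m\asymp N^{1-\beta r^2}$ and $e_k\asymp N^{-r^2}$, while $1-P(R_+)$ is negligible.*

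The second regime is caused by echo chambers. If $r+1$ herders all observe one another and all start out wrong, no outside opinion can correct them. The next lemma compares this risk with the other ways of being wrong in a correct crowd.

**Lemma 6.** *Let $m\le N/2$, and let $\kappa$ be sufficiently small in terms of $K$. Every herder $i$ satisfies*

$$cN^{-r^2}\le P\{f_i(\infty)=-1\}\le1-P(R_+)+C|J|/N+CN^{-r^2}.$$

*Proof.* The expected number of initially wrong chambers of size $r+1$ containing $i$ is at least $cN^rN^{-r(r+1)}$. At most $2^K$ of them can occur together, since their other members lie in $G_i$. This proves the lower bound.

Suppose that $R_+$ occurs and $i$ ends up wrong. At the fixed point, each wrong herder observes at least $r$ wrong agents; select $r$ such links for each. Follow the selected links from $i$ in breadth-first order, and let $k$ be the number of herders reached, including $i$. Then $k+|J|\le\kappa N$. Of the $rk$ links followed, $k-1$ discover a new herder. The other $(r-1)k+1$ lead to $J$ or to a herder already found.

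Mark each of the $Kk$ links of these herders as unselected, discovering or other. There are at most $3^{Kk}$ markings. For each marking, expose the selected links in order, using independent draws. The probability that such a structure of size $k$ exists is then at most a constant times

$$t_k=3^{Kk}\Big(\frac{k+|J|}N\Big)^{(r-1)k+1}.$$

In the allowed range, $t_{k+1}/t_k\le3^Ke^r\kappa^{r-1}\le1/2$, so the sum is at most twice its first term. If $J\ne\emptyset$, this term is $t_1\le C|J|/N$. If $J=\emptyset$, then $k\ge r+1$ in the original network, and $t_{r+1}\le CN^{-r^2}$. ∎

*Proof of Theorem 3.* Put $\bar S=\sum_k\alpha_k(1-2\varepsilon_k)$. By Bernstein's inequality, w.o.p.

$$|m-\bar m|+|S-\bar S|\le CL(1+\sqrt{\bar m}), \tag{17}$$

and this remains true when any one agent is forced to herd. Since $1-2\varepsilon_k\ge c(N-k)/N$, we also have

$$\bar S\ge c\,\bar m(\bar m-1)/N. \tag{18}$$

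If nobody is informed, a herder errs with probability $1/2>\varepsilon_1$. Hence $\bar m>0$. Let $i$ be the largest index with $\alpha_i>0$. Then $i\ge\bar m$, and equilibrium requires

$$e_i\ge\varepsilon_i\ge\tfrac12(\bar m/N)^{1/\beta}. \tag{19}$$

We first show that $\bar m=o(N)$. Otherwise, along a subsequence, $\bar m/N\to\theta>0$ and $\bar S/\bar m\to\zeta$. By Eq. (16), $0<\zeta<1$. Lemma 5 then gives $\limsup e_i<(1-\zeta)/2\le\liminf\varepsilon_i$, contrary to Eq. (19).

There is therefore a smallest index $j$ with $\alpha_j<1$. It satisfies $j\le\bar m+1$, and equilibrium requires

$$e_j\le\varepsilon_j\le\tfrac12\big((\bar m+1)/N\big)^{1/\beta}\to0. \tag{20}$$

Suppose that $\bar S=O(\sqrt N)$ along a subsequence. Then $\bar m=O(N^{3/4})$ by Eq. (18), and $b=O(1)$ w.o.p. by Eq. (17). Theorem 1(a) keeps $e_j$ away from zero, contrary to Eq. (20). Hence $\bar S/\sqrt N\to\infty$.

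By Eqs. (17) and (18), w.o.p. $b$ tends to infinity and either $m\le N^{4/5}$ or $b\ge L^4$. So Theorem 1 applies and gives $e_i\to0$. Thus $\varepsilon_i\to0$, so $\bar S=(1+o(1))\bar m$, and w.o.p.

$$b=(1+o(1))\,\bar m/\sqrt N\to\infty. \tag{21}$$

Let $P_k$ be the law of the process when $k$ is forced to herd. Take $\kappa<1/4$ small enough for Lemma 6. Since $\mathbb E|J|\le\bar m\varepsilon_i=o(N\varepsilon_i)$, that lemma and exchangeability give, for every $k$,

$$\max\{\tfrac12P_k(R_-),\,cN^{-r^2}\}\le e_k\le1-P_k(R_+)+CN^{-r^2}+o(\varepsilon_i). \tag{22}$$

Taking $k=i$ and using Eq. (19), we get

$$\tfrac12(\bar m/N)^{1/\beta}\le\varepsilon_i\le2\big(1-P_i(R_+)\big)+CN^{-r^2}. \tag{23}$$

Suppose $\beta\ge\beta_c$. Put $m_*=\sigma\sqrt{N\log N/\beta}$ and fix $\delta\in(0,1)$. If $\bar m\le(1-\delta)m_*$ along a subsequence, then Theorem 1(b) and Eqs. (21) and (22) give

$$e_j\ge N^{-(1-\delta)^2/(2\beta)-o(1)}.$$

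This contradicts Eq. (20), which gives $e_j\le N^{-1/(2\beta)+o(1)}$.

If instead $\bar m\ge(1+\delta)m_*$ along a subsequence, then Theorem 1(b,c) gives $1-P_i(R_+)=o(N^{-1/(2\beta)})$. Since $r^2\ge1/(2\beta)$, Eq. (23) implies $\bar m=O(\sqrt N)$, again a contradiction. Hence $\bar m/m_*\to1$. The error probabilities in (a) follow from Theorem 1(b) and Eqs. (21)–(23).

Finally suppose $\beta<\beta_c$. Eqs. (20) and (22) give $\bar m\ge cN^{1-\beta r^2}$, and this exponent exceeds $1/2$. By Eq. (21) and Theorem 1(c), $1-P(R_+)$ and all $1-P_k(R_+)$ are negligible. Eq. (23) then gives $\varepsilon_i\le CN^{-r^2}$ and $\bar m\le CN^{1-\beta r^2}$. Eq. (22) gives $e_k\asymp N^{-r^2}$. ∎

In conclusion, a crowd of imitators on a fixed random network amplifies an early Gaussian fluctuation. Selfish agents of equal ability supply just enough information to compete with it. With heterogeneous abilities, the marginal expert weighs its own error against two risks of herding: a wrong consensus and a wrong neighborhood. The first risk sets the equilibrium for $\beta\ge\beta_c$ and the second for $\beta<\beta_c$, where the crowd as a whole is almost never wrong. Our results concern the binary game, with strategies chosen before the network is drawn. They do not cover the continuous model or the learning dynamics of Ref. [3], or agents who know the network when they choose.
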